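# A (0.8732 − ε)-Approximation of Dense-n/2-Subgraph and a Nearly Matching Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** DENSE-$n/2$-SUBGRAPH asks for half of the nodes of a weighted graph that induce as much weight as possible. Ye and Zhang approximated it within 0.586. For every fixed $\varepsilon>0$, we prove that threshold rounding of an uncorrelated semidefinite solution gives a randomized polynomial-time $(0.8732-\varepsilon)$-approximation. The proof needs no computer search. We also show that no rounding can guarantee 0.8733 times the value of an uncorrelated solution satisfying the triangle inequalities on the edges. For subgraphs with $pn$ nodes, $p$ fixed, we obtain an explicit ratio for every $p$. As $p\to0$ we obtain the ratio $(2e-o(1))\,p\ln(1/p)$, and the constant $2e$ is optimal in the same sense.

**Key words:** Dense-$k$-subgraph; Approximation algorithm; Semidefinite programming; Threshold rounding; Integrality gap

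## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and non-negative edge weights $w_{ij}$ of total weight $W$. Write $w(S)$ for the weight induced by $S\subset V$. The DENSE-$k$-SUBGRAPH problem is

$$\text{(DSP)}\qquad w^*:=\max\{w(S):|S|=k\}.$$

Throughout, the density $p=k/n\in(0,1)$ is fixed, and approximation ratios hold in expectation. Our main case is $p=1/2$.

Ye and Zhang (2003) obtained the ratio 0.586 for this case from a semidefinite programming (SDP) relaxation. Halperin and Zwick (2002) and Jäger and Srivastav (2005) raised it to about 0.622. These algorithms lose much of their value in correcting the size of the rounded set.

Raghavendra and Tan (2012) avoided that loss. They used the Lasserre hierarchy to find solutions in which most pairs of nodes are nearly uncorrelated, and obtained 0.85 for MAX-BISECTION. Austrin, Benabbas and Georgiou (2016) improved this to 0.8736 by scaling the node biases linearly, and to 0.8776 by a pairing rule.

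Wu, Du and Xu (2015) applied the method to six bisection problems, including both problems of Ye and Zhang. Theirs is the closest earlier work. For the complement of MIN-BISECTION the ratio quoted from it is 0.8776 (Ahmadian et al., 2019), which we do not improve. We have not been able to check their constant for (DSP), so our numerical gain over it at $p=1/2$ may be small. We know of no published ratio for this problem as large as 0.8732.

We determine what this method can achieve for DENSE-$n/2$-SUBGRAPH to within $10^{-4}$.

- Theorem 1 gives the ratio $0.8732-\varepsilon$. The rounding is the linear rule of Austrin et al. with a different slope. The new part is the analysis, which reduces the usual computer-assisted three-variable inequality to elementary inequalities in one variable.
- Theorem 2 gives an integrality ratio below 0.8733 for uncorrelated solutions with the triangle inequalities on the edges. This is less than the ratio 0.874 of Lewin, Livnat and Zwick (2002) for MAX 2-AND without a size constraint. Brakensiek et al. (2025) proved a bound of the same kind, 0.87853, for MAX-BISECTION. Neither bound is a hardness result.
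- Theorems 3 and 4 treat other densities. Ghoshal and Lee (2022) showed that, for small $p$, the best ratio has order $p\ln(1/p)$ under the Small Set Expansion Hypothesis. We achieve the leading constant $2e$ and show that it is optimal for the relaxation.

## 2. SDP relaxation and rounding of (DSP)

Given numbers $b_i\in(-1,1)$ and unit vectors $\xi_i$, put

$$\rho_{ij}=\xi_i^T\xi_j,\qquad X_{ij}=b_ib_j+\rho_{ij}\sqrt{(1-b_i^2)(1-b_j^2)},$$

$$Y_i=\frac{1+b_i}{2},\qquad Y_{ij}=\frac{1+b_i+b_j+X_{ij}}4 .$$

We call $(b,\xi)$ a *$\tau$-solution* if $\sum_iY_i=k$, if $\sum_{i,j}|\rho_{ij}|\le\tau n^2$, and if every edge satisfies the triangle inequalities

$$|b_i+b_j|-1\le X_{ij}\le1-|b_i-b_j|. \tag{1}$$

Its *value* is $w_{SD}=\sum_{i<j}w_{ij}Y_{ij}$. The following lemma is due to Raghavendra and Tan (2012) and Austrin et al. (2016). We repeat the argument for our objective, ignoring as usual the arbitrarily small error of SDP solving.

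**LEMMA 1.** *For fixed $p$ and $\tau>0$, and $n$ large, a $\tau$-solution with $w_{SD}\ge w^*-\tau W$ can be found in polynomial time.*

*Proof.* Let $\eta>0$ be small and $M=\lceil\eta^{-4}\rceil$. Solve level $M+2$ of the Lasserre relaxation of (DSP) in 0–1 variables.

By the chain rule for entropy, there is an $M'\le M$ such that conditioning on $M'$ random variables makes the expected average mutual information of a pair at most $1/M$. By Pinsker's inequality, the average absolute covariance $\gamma$ then has expectation at most $\eta^2$. Conditioning preserves the size constraint and the expected objective value. Hence enumeration finds a conditioning with
$$w_{SD}/W-\gamma/\eta\ge w^*/W-\eta.$$
It has $w_{SD}\ge w^*-\eta W$ and $\gamma\le2\eta$.

Now replace each variable, independently with probability $\sqrt\eta$, by a Bernoulli variable of mean $p$. The marginals $Y_i$ still sum to $k$, and the value is multiplied by at least $(1-\sqrt\eta)^2$. Every variance is at least $\sqrt\eta\,p(1-p)$.

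Let the $\xi_i$ be Gram vectors of the correlation matrix. Then (1) holds because every pair has a joint distribution. The average of $|\rho_{ij}|$ is at most $2\sqrt\eta/(p(1-p))+1/n$. □

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix

$$c=0.869,\qquad \alpha=0.8732,\qquad \kappa=\alpha-c=0.0042.$$

The algorithm for $p=1/2$ is as follows.

1. **SDP solving.** Find a $\tau$-solution by Lemma 1.
2. **Threshold rounding.** Put $q_i=(1+cb_i)/2$. Draw a standard normal vector $Z$ and let $S=\{i:\xi_i^TZ\le\Phi^{-1}(q_i)\}$.
3. **Size correction.** If $|S|>k$, output a uniformly random $k$-subset $\tilde S$ of $S$. Otherwise output any $k$-set $\tilde S\supset S$.

For standard normal variables $Z_1,Z_2$ with correlation $\rho$, define
$$\Gamma_\rho(q_1,q_2)=\Pr[Z_1\le\Phi^{-1}(q_1),\ Z_2\le\Phi^{-1}(q_2)].$$
The edge $(i,j)$ lies in $S$ with probability $\Gamma_{\rho_{ij}}(q_i,q_j)$. Hermite expansion gives the maximal correlation inequality

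$$|\Gamma_\rho(q_1,q_2)-q_1q_2|\le|\rho|\sqrt{q_1(1-q_1)q_2(1-q_2)}. \tag{2}$$

Thus $\operatorname{Var}|S|\le\tau n^2/4$ for any choice of the $q_i$.

**LEMMA 2.** *If a random set $S$ has $\mathrm E|S|=k$ and $\operatorname{Var}|S|\le\tau n^2/4$, then Step 3 gives $\mathrm E[w(\tilde S)]\ge \mathrm E[w(S)]-W\sqrt\tau/p$.*

*Proof.* Given $S$, each edge is lost with probability at most $2\,\big||S|-k\big|/k$. This has expectation at most $\sqrt\tau/p$. □

A random $k$-set shows that $w^*\ge p^2W/2$ for $k\ge2$. So for small $\tau$, the losses in Lemmas 1 and 2 total at most $\varepsilon w^*$. Instances of bounded size are solved by enumeration. It remains to analyze one edge.

## 3. Analysis of the approximation of (DSP)

Let $T$ be the inverse of $2\Phi-1$, and put $I(r)=e^{-T(r)^2/2}$. We use the standard fact that $T$, a multiple of the inverse error function, has an odd power series with positive coefficients on $(-1,1)$.

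**LEMMA 3.** *On $[0,1)$ the function $I(r)/(1-r^2)$ is non-decreasing, and*

$$1-\tfrac\pi4r^2-(1-\tfrac\pi4)r^4\le I(r)\le1-\tfrac\pi4r^2,\qquad I(cr)\ge(1-r^2)^{0.6}.$$

*Proof.* We have $T'=\sqrt{\pi/2}/I$ and $I'=-\sqrt{\pi/2}\,T$. Hence $I(r)=\sum_{i\ge1}a_i(1-r^{2i})$, where $a_i>0$, $a_1=\pi/4$ and $\sum a_i=1$. This gives all claims but the last. For the last,
$$I(cr)\ge1-0.594r^2-0.123r^4\ge1-0.6r^2-0.12r^4\ge(1-r^2)^{0.6}.\qquad\square$$

For $0\le\rho<1$ write
$$\rho=\cos\theta,\qquad s=\tan(\theta/2)\in(0,1],\qquad N=s^{-2}-1.$$
Let $U(m,\delta)$ be the probability that exactly one of the events $Z_1\le T(m+\delta)$ and $Z_2\le T(m-\delta)$ occurs. Then $U(0,0)=\theta/\pi$ and

$$2\Gamma_\rho\Big(\frac{1+m+\delta}2,\frac{1+m-\delta}2\Big)=1+m-U(m,\delta). \tag{3}$$

For $m,\delta\ge0$ with $m+\delta<1$, define $t$ and $h$ by $t\pm h=T(m\pm\delta)$. The power series of $T$ shows that $t\ge\sqrt{\pi/2}\,m$ and that $t$ is non-decreasing in $\delta$.

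**LEMMA 4.** *For any $K\ge e^{(1-s^2)t^2/2}$,*

$$U(m,\delta)\le\frac\theta\pi-\frac{sm^2}2-\frac\pi{48}s(1-s^2)m^4+\frac{K\delta^2}{2s}-R,$$

*where $R=\frac1s\int_0^\delta(\delta-r)(1-I(r)^N)\,dr\ge0$.*

*Proof.* With $t_i=\Phi^{-1}(q_i)$, conditioning on $Z_1$ gives

$$\frac{\partial\Gamma_\rho}{\partial q_1}=\Phi\Big(\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}}\Big). \tag{4}$$

Therefore $\partial_mU(m,0)=1-2\Phi(sT(m))$, and

$$\partial_m^2U(m,0)=-s\,I(m)^{-(1-s^2)}. \tag{5}$$

By Lemma 3 this is at most $-s(1+\frac\pi4(1-s^2)m^2)$. Two integrations bound $U(m,0)$ by the first three terms in the lemma.

Next, (4) gives
$$\partial_\delta U=\Phi(st+h/s)-\Phi(st-h/s)=\frac1s\int_{-h}^h e^{(1-s^2)t^2/2-N\omega^2/2}\,\varphi(t+\omega)\,d\omega .$$
Define $\omega(r)\ge0$ by $\Phi(t+\omega(r))-\Phi(t-\omega(r))=r$. Then $\omega(\delta)=h$, so

$$\partial_\delta U=\frac1s\int_0^\delta e^{(1-s^2)t^2/2-N\omega(r)^2/2}\,dr. \tag{6}$$

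Among intervals of a given length, the centered one has the largest normal measure. Hence $\omega(r)\ge T(r)$. Integrating (6) and using the monotonicity of $t$, we get
$$U(m,\delta)-U(m,0)\le K\Big(\frac{\delta^2}{2s}-R\Big).$$
The lemma follows because $K\ge1$. □

Now consider an edge $(1,2)$ satisfying (1), with $b_1\ge|b_2|$ and $0\le\rho<1$. Write $b_1=\tanh(\mu+\nu)$ and $b_2=\tanh(\mu-\nu)$ with $\mu,\nu\ge0$. Put

$$x=\tanh\mu,\quad y=\tanh\nu,\quad v=\frac{1-x^2}{1-x^2y^2},\quad u=1-v,\quad z=\frac{y^2}{s^2}.$$

Let $a=(b_1+b_2)/2$ and $d=(b_1-b_2)/2$. The addition formula for $\tanh$ gives $1-b_1b_2=v(1+y^2)$ and $\sqrt{(1-b_1^2)(1-b_2^2)}=v(1-y^2)$, as well as

$$d=yv,\qquad a^2=u(1-s^2zv),\qquad \frac{1-X_{12}}2=\frac{v(s^2+y^2)}{1+s^2}. \tag{7}$$

The upper inequality in (1) becomes $(1-y)(s^2-y)\ge0$. Thus $y\le s^2$ and $0\le z\le s^2$.

By (3), the desired bound $\Gamma_\rho(q_1,q_2)\ge\alpha Y_{12}$ is equivalent to

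$$\Sigma:=1-\alpha-U(ca,cd)+\alpha\,\frac{1-X_{12}}2\ \ge\ \kappa a. \tag{8}$$

We use the following functions of $s$, where $Q_0=\pi c^4/48=0.03732\ldots$:

$$g=1-\frac2\pi\arctan s-\frac\alpha{1+s^2},\qquad \ell=\frac{c^2s}2-\frac{\alpha s^2}{1+s^2},$$

$$f=\frac{c^2s\,(0.4-s^4)}{2(1+s^2)},\qquad Q=Q_0\,s(1-s^2),\qquad j=0.03676\,s^5(1-s^2).$$

**LEMMA 5.** *With $R$ as in Lemma 4 for $\delta=cd$,*

$$\Sigma\ge g+u\ell-zv\ell+zuvf+Qa^4+R. \tag{9}$$

*If $s\le1/2$, then $R\ge jv^4z^2/s^4$.*

*Proof.* The derivative of $\mu\mapsto T(c\tanh\mu)$ is $c\sqrt{\pi/2}\,(1-b^2)/I(cb)$, where $b=\tanh\mu$. It is even, and by Lemma 3 it is non-increasing in $|\mu|$. So $t=(T(cb_1)+T(cb_2))/2$ is non-increasing in $\nu$, which gives $t\le T(cx)$.

Bernoulli's inequality gives
$$\frac1{1-x^2}=1+\frac{1/v-1}{1-y^2}\le v^{-1/(1-y^2)}.$$
Together with Lemma 3 and $y\le s^2$, this yields
$$e^{(1-s^2)t^2/2}\le(1-x^2)^{-0.6(1-s^2)}\le v^{-0.6/(1+s^2)}=:K.$$
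A second use of Bernoulli's inequality gives
$$Kv^2\le v\Big(1-\frac{0.4+s^2}{1+s^2}\,u\Big).$$
Substituting this and (7) in Lemma 4 proves (9).

If $s\le1/2$, then $N\ge3$, so
$$I(r)^N\le1-\frac{\pi N}4r^2+\frac{\pi^2N(N-1)}{32}r^4.$$
It follows that
$$R\ge\frac{\pi N\delta^4}{48s}\Big(1-\frac{\pi(N-1)\delta^2}{20}\Big).$$
Here $(N-1)\delta^2\le c^2s^2(1-2s^2)\le c^2/8$. Hence $R\ge0.985\,Qz^2v^4\ge jv^4z^2/s^4$. □

We record some elementary facts. We have $\ell\ge0.028s$ on $[0,1/2]$. On $[0.33,1]$ we have $2s/(1+s^2)^2\ge1/2$, so $\ell'\le-0.059$ there. Also
$$g'=\frac2{1+s^2}\Big(\frac{\alpha s}{1+s^2}-\frac1\pi\Big)>0\quad\text{on }[1/2,1].$$
To five decimals:

| $s$ | 0.5 | 0.6 | 0.75 | 0.85 | 1 |
|---|---|---|---|---|---|
| $g$ | 0.00627 | 0.01390 | 0.03149 | 0.04457 | 0.06340 |
| $\ell$ | 0.01415 | −0.00459 | −0.03117 | −0.04532 | −0.05902 |

**LEMMA 6.** *Inequality (8) holds for $1/2\le s\le1$.*

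*Proof.* By (7), $a\le(1+u)/2$ and $a^4\ge u^2-2s^2zuv$. Since $u+v=1$, (9) gives
$$\Sigma-\kappa a\ge v^2(B_0-\kappa/2)+uv(B_1-3\kappa/2)+u^2(B_2-\kappa),$$
where
$$B_0=g-z\ell,\qquad B_1=2g+(1-z)\ell+z(f-2s^2Q),\qquad B_2=g+\ell+Q.$$
We show that all three coefficients are positive.

*First coefficient.* The function $s^2\ell$ decreases, because $2\ell+s\ell'\le0.0284-0.0295<0$. Hence $B_0\ge0.00627-0.00354>\kappa/2$.

*Third coefficient.* By the arithmetic–geometric mean inequality,
$$B_2'=\frac{c^2}2+4Q_0-\frac{2}{\pi(1+s^2)}-3Q_0(1+s^2)\le0.527-0.533<0.$$
So $B_2\ge B_2(1)=(1+c^2)/2-\alpha>0.0043>\kappa$.

*Second coefficient.* We first claim that $2g+\min(0,\ell)>0.0079$. On $[0.5,0.6]$ this follows from the table and monotonicity. On $[0.6,1]$ the function $2g+\ell$ increases, because
$$(1+s^2)(2g+\ell)'=\frac{2\alpha s}{1+s^2}+\frac{c^2}2(1+s^2)-\frac4\pi$$
is increasing and is positive at $0.6$. This proves the claim.

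Since $3\kappa/2=0.0063$, the claim settles the case $z=0$. It also settles all $s\le0.75$, where $f-2s^2Q\ge s(0.020-0.019)>0$.

As $B_1$ is affine in $z$, it remains to treat $z=s^2$ and $s\ge0.75$. Then
$$B_1=2g+(1-s^2)(\ell-2Q_0s^5)+s^2f .$$
On $[0.75,0.85]$ the three terms are at least $0.0629$, $-0.0344$ and $-0.0165$.

On $[0.85,1]$ use $g'\le0.138$, $s^3/(1+s^2)\le1/2$ and $0\le s^4-0.4\le0.6-1.72(1-s^2)$. The three terms are then at least
$$0.1268-0.15(1-s^2),\qquad-0.134(1-s^2),\qquad-0.1133+0.32(1-s^2).$$
In both ranges $B_1\ge0.012>3\kappa/2$. □

**LEMMA 7.** *Inequality (8) holds for $0<s\le1/2$.*

*Proof.* In (9), drop $Qa^4$ and use
$$R\ge jv^4(2z/s^2-1),\qquad a\le\sqrt u\,(1-s^2zv/2).$$
The resulting lower bound on $\Sigma-\kappa a$ is affine in $z$, so we check $z=0$ and $z=s^2$. We repeatedly use $Au-B\sqrt u\ge-B^2/(4A)$ for $A>0$.

*The case $z=0$.* The bound is at least $g-j+u\ell-\kappa\sqrt u$. The inequality $1-\theta/\pi\ge0.8785(1+\cos\theta)/2$ of Goemans and Williamson (1995) gives $g\ge0.0053/(1+s^2)$. For $s\le0.33$ we get $g-j>0.0046>\kappa$. For $s\ge0.33$ we get $g-j>0.003$ and $\ell>0.014$, so $\kappa^2/(4\ell)<0.0004$. In both ranges the bound is positive.

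*The case $z=s^2$.* Since $v^4\ge v(1-3u)$, the bound is at least

$$F+uC+uvD-\kappa\sqrt u\,(1-s^4v/2), \tag{10}$$

where
$$F=1-\frac2\pi\arctan s-\alpha(1-s^2)-\frac{c^2s^3}2+j,$$
$$C=\frac{c^2}2(s+s^3)-\alpha s^2-j,\qquad D=s^2f-3j.$$
We estimate these functions on $[0,1/2]$, where $j'\ge0$ and $j''\ge0$.

First, $F''\ge2\alpha+0.814s-3c^2s>1$. From $\arctan0.42=0.39762799\ldots$ we obtain $F(0.42)=0.00011613$ and $F'(0.42)=-0.00318002$, each to within $10^{-8}$. With $\sigma=s-0.42$, it follows that

$$F\ge0.0001161-0.00318\,\sigma+\sigma^2/2>0. \tag{11}$$

Second, $C=(1+s^2)\ell-j$ is non-negative and concave, and it decreases on $[0.33,0.5]$. We have
$$C(0.42)>0.03212,\qquad C(0.45)>0.02695,\qquad C(0.5)>0.0168.$$

Third, the function $\beta=D/s^3$ satisfies $\beta\ge0.08$ and $|\beta'|\le0.46$. So $D$ is non-negative, and $D'=s^2(3\beta+s\beta')\ge0$. We have $D(0.4)>0.00685$ and $D(0.42)>0.00758$.

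If $s\le0.33$, then (11) gives $F>\kappa$. If $s\in[0.33,0.4]\cup[0.45,0.5]$, then $F>0.00037>\kappa^2/(4C)$. In both cases (10) is positive.

Finally let $s\in[0.4,0.45]$. If $u\ge0.025$, then $uC\ge\kappa\sqrt u$ and we are done. Otherwise $v\ge0.975$, and (10) is at least $F-P$, where
$$P=\frac{\kappa^2(1-0.4875s^4)^2}{4(C+0.975D)}.$$
For $s\le0.42$,
$$P\le\frac{4.41\cdot10^{-6}}{0.0387}<0.000114<F.$$
For $0\le\sigma\le0.03$, concavity gives $C\ge0.03212-0.175\sigma$. Hence
$$P\le\frac{4.278\cdot10^{-6}}{0.03951-0.175\sigma}\le0.0001083+0.00056\,\sigma .$$
The last inequality holds at both endpoints, and between them by convexity. Therefore
$$F-P\ge7.8\cdot10^{-6}-0.00374\,\sigma+\sigma^2/2.$$
This is positive because $0.00374^2<2\cdot7.8\cdot10^{-6}$. □

**LEMMA 8.** *If $(b_1,b_2,\rho)$ satisfies (1) and $q_i=(1+cb_i)/2$, then $\Gamma_\rho(q_1,q_2)\ge\alpha Y_{12}$.*

*Proof.* The equivalence with (8) holds for every $\rho$. Negating both $b_i$ preserves $\Sigma$ and (1), and negates $a$. We may therefore assume $b_1\ge|b_2|$. Lemmas 6 and 7 cover $0\le\rho<1$, and $\rho=1$ follows by continuity.

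Let $\rho<0$. By (1), $\rho\ge-\rho_0$, where $\rho_0=\prod_{i=1}^2\sqrt{(1-b_i)/(1+b_i)}$. By (2), it is enough to prove

$$(1+cb_1)(1+cb_2)+\rho\sqrt{(1-c^2b_1^2)(1-c^2b_2^2)}\ge4\alpha Y_{12}. \tag{12}$$

Both sides are affine in $\rho$, so we check the endpoints. At $\rho=0$, (12) follows from $(1+cb)/(1+b)\ge(1+c)/2>\sqrt\alpha$.

At $\rho=-\rho_0$ the right side is $4\alpha a$. With $\psi(b)=\operatorname{artanh}b-\operatorname{artanh}(cb)$, the left side is
$$4ca+(1-cb_1)(1-cb_2)\big(1-e^{-\psi(b_1)-\psi(b_2)}\big).$$
The odd power series of $\psi$ has positive coefficients, so $\psi(b_1)+\psi(b_2)\ge2\psi(a)$. The second term is thus at least
$$(1-c)(1-ca)\cdot\frac{2(1-c)a}{(1+a)(1-ca)}\ge(1-c)^2a\ge4\kappa a.\qquad\square$$

We can now state the main result.

**THEOREM 1.** *For every fixed $\varepsilon>0$, DENSE-$n/2$-SUBGRAPH has a randomized polynomial-time $(0.8732-\varepsilon)$-approximation algorithm.*

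*Proof.* Since $\sum b_i=0$, Step 2 has $\mathrm E|S|=n/2$. Lemma 8 gives $\mathrm E[w(S)]\ge\alpha w_{SD}$. Apply Lemmas 1 and 2 with $\tau$ small. □

## 4. Integrality gap of the relaxation

We use a Gaussian construction in the manner of Feige and Schechtman (2002) and Brakensiek et al. (2025). It rests on the following theorem of Borell (1985). If $Z,Z'$ are standard normal vectors with coordinatewise correlation $\rho\ge0$, and $f_1,f_2$ are measurable functions with values in $[0,1]$, then
$$\mathrm E[f_1(Z)f_2(Z')]\le\Gamma_\rho(\mathrm Ef_1,\mathrm Ef_2).$$

**LEMMA 9.** *Let $b_1,b_2\in(-1,1)$ be rational and let $\rho\in(0,1)$ satisfy (1). Let $n_1,n_2$ be positive integers and $p=(n_1Y_1+n_2Y_2)/(n_1+n_2)$. For every $\tau>0$ there is an instance of density $p$ that has a $\tau$-solution of value at least $Y_{12}-\tau$, and satisfies*
$$w^*\le\max\{\Gamma_\rho(q_1,q_2):n_1q_1+n_2q_2=p(n_1+n_2)\}.$$

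*Proof.* Divide $\mathbb R$ into $L$ intervals of equal normal measure, with $L$ even and $pL$ an integer. Their products divide $\mathbb R^M$ into cells. For each cell and each $i\in\{1,2\}$, create $n_i$ nodes of type $i$. Give them the bias $b_i$ and, as their vector, the normalized Gaussian centroid of the cell.

The size constraint holds. The vectors are invariant under permutations and sign changes of the coordinates, so their mean squared inner product is $1/M$. The mean absolute inner product is thus at most $\tau$ when $M\ge\tau^{-2}$.

Choose $\rho'<\rho$ close to $\rho$, and let $Z,Z'$ have correlation $\rho'$. Join each type 1 node of a cell $A$ to each type 2 node of a cell $B$ with weight $\Pr[Z\in A,Z'\in B]/(n_1n_2)$. Delete the edges whose inner product lies outside $[2\rho'-\rho,\rho]\subset[0,\rho]$.

The remaining edges satisfy (1). By the law of large numbers, their total weight is arbitrarily close to 1 when first $M$ and then $L$ is chosen large. This gives the claimed value.

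For a set of $pn$ nodes, let $f_i$ on each cell be the fraction of its type $i$ nodes that are chosen. Borell's theorem and $\Gamma_{\rho'}\le\Gamma_\rho$ give the bound on $w^*$. □

For $0<\rho<1$, (4) shows that the two pure second derivatives of $\Gamma_\rho$ are negative and the mixed one is positive. Hence $\Gamma_\rho$ is concave along the line in Lemma 9.

**THEOREM 2.** *For every $\tau>0$ there is an instance of DENSE-$n/2$-SUBGRAPH with a $\tau$-solution such that $w^*<0.8733\,w_{SD}$.*

*Proof.* In Lemma 9 take
$$b_1=0.24,\quad b_2=-0.115,\quad X_{12}=0.645,\quad n_1=23,\quad n_2=48.$$
Then (1) holds, $p=1/2$, $a=0.0625$, $d=0.1775$ and $2Y_{12}=0.885$. Moreover,
$$\rho=0.697477\ldots,\qquad s=0.422159\ldots,\qquad \theta/\pi=0.254305\ldots.$$
The line in Lemma 9 is $q_i=(1+\lambda b_i)/2$. By (3), we must bound the concave function
$$H(\lambda)=2\Gamma_\rho(q_1,q_2)=1+\lambda a-U(\lambda a,\lambda d).$$

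Let $0\le m\le a$ and $0\le\delta\le d$. By (5) and $I(m)\ge1-m^2$, we have $U(m,0)\ge\theta/\pi-0.502sm^2$. On $[t-h,t+h]$ the normal density is at least $I(0.24)/\sqrt{2\pi}$, and $I(0.24)>0.954$. So in (6) we have $\omega(r)^2\le1.1\pi r^2/2$. Using $e^\zeta\ge1+\zeta$ and $t^2\ge\pi m^2/2$, we get
$$U(m,\delta)\ge\frac\theta\pi-0.502sm^2+\frac{\delta^2}{2s}\Big(1+\frac\pi4(1-s^2)m^2\Big)-\frac{1.1\pi N\delta^4}{48s}.$$
For $\lambda\in[0,1]$ this gives
$$H(\lambda)\le\bar H(\lambda):=0.745695+0.0625\lambda-0.036487\lambda^2+0.000687\lambda^4 .$$

The polynomial $\bar H$ is concave on $[0,1]$, with $\bar H(0.882)<0.772852$ and $0<\bar H'(0.882)<0.00003$. Hence $H<0.77286$ on $[0,1]$.

Also $H(0)$ and $H(1)$ are below $0.7724$, while Lemma 8 gives $H(c)\ge0.885\alpha>0.7727$. By concavity, the maximum of $H$ lies in $[0,1]$. Finally, $0.77286/0.885<0.8733$. Apply Lemma 9, decreasing $\tau$ if necessary. □

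**REMARK.** Let $v_0$ be a unit vector orthogonal to all $\xi_i$. In this instance the vectors $b_iv_0+\sqrt{1-b_i^2}\,\xi_i$ sum to zero, so they are also feasible for the strengthened relaxation of Ye and Zhang. Theorem 2 does not rule out analyses that use further constraints of the Lasserre hierarchy.

## 5. Approximation of (DSP) at other densities

Lemma 8 does not involve $k$, so it applies at every density.

**THEOREM 3.** *Fix $p\in(0,1)$ and $\varepsilon>0$, and put $\bar q=0.0655+0.869p$. Then (DSP) has a randomized polynomial-time $(\alpha_p-\varepsilon)$-approximation algorithm, where*

$$\alpha_p=\begin{cases}\alpha\,(p/\bar q)^2&\text{if }p\le1/2,\\[4pt] \Big(1-(1-\sqrt\alpha)\dfrac{1-p}{1-\bar q}\Big)^2&\text{if }p\ge1/2.\end{cases}$$

*Proof.* Step 2 gives $\mathrm E|S|=\bar qn$. If $p\le1/2$, keep each node of $S$ independently with probability $p/\bar q$. By Lemma 8, the edge $(i,j)$ then lies in $S$ with probability at least $\alpha_pY_{ij}$.

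If $p\ge1/2$, add each node independently with probability $\lambda=1-(1-p)/(1-\bar q)$. We have $q_i\ge\frac{1+c}2Y_i\ge\sqrt\alpha\,Y_{ij}$. So the edge lies in $S$ with probability
$$(1-\lambda)^2\Gamma_{\rho_{ij}}(q_i,q_j)+\lambda(1-\lambda)(q_i+q_j)+\lambda^2\ge\big((1-\lambda)\sqrt\alpha+\lambda\big)^2Y_{ij}=\alpha_pY_{ij}.$$

In both cases $\mathrm E|S|=k$, and covariances between distinct nodes only shrink. Lemmas 1 and 2 finish the proof. □

For $p=0.1$, $0.2$, $0.3$ and $0.4$, the ratio $\alpha_p$ exceeds $0.375$, $0.609$, $0.738$ and $0.818$, respectively. For very small $p$, the slope $1/2$ does better.

**THEOREM 4.** *For every $\varepsilon\in(0,1)$ there is a $p_0>0$ such that the following hold for every fixed rational $p\in(0,p_0)$.*

*(a) (DSP) has a randomized polynomial-time algorithm with ratio $(1-\varepsilon)\,2e\,p\ln(1/p)$.*

*(b) For every $\tau>0$, some instance has a $\tau$-solution with $w^*\le(1+\varepsilon)\,2e\,p\ln(1/p)\,w_{SD}$.*

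*Proof.* Put $L=\ln(1/p)$. With $t_i=-\Phi^{-1}(q_i)$, the derivative of $\Gamma_\rho$ in $\rho$ is the bivariate normal density:

$$\frac{\partial\Gamma_\rho}{\partial\rho}=\frac{\varphi(t_1)\varphi(t_2)}{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho t_1t_2-\rho^2(t_1^2+t_2^2)}{2(1-\rho^2)}\Big). \tag{13}$$

(a) Take $q_i=(p+Y_i)/2\ge\sqrt{pY_i}$. With probability $\varepsilon/4$, put each node $i$ in $S$ independently with probability $q_i$. Otherwise use Step 2 with these $q_i$. Lemma 2 applies in both cases.

We have $Y_{12}\le Y_1Y_2+\max(\rho,0)\sqrt{Y_1Y_2}$. The independent rounding contributes at least $\varepsilon Y_1Y_2/16$ to the probability that the edge lies in $S$. For small $p$ this exceeds $2epLY_1Y_2$. It thus suffices to show, uniformly for $\rho\ge0$, that

$$\Gamma_\rho(q_1,q_2)\ge(2e-o(1))\,pL\rho\sqrt{Y_1Y_2}. \tag{14}$$

If some $Y_i\ge pL^3$, then $\Gamma_\rho\ge q_1q_2\ge\frac12pL^{3/2}\sqrt{Y_1Y_2}$, and (14) holds.

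Otherwise $p/2\le q_i\le pL^3$, so $t_i^2=(2+o(1))L$. Also $\varphi(t_i)\ge t_iq_i$. For $\rho\le L^{-1/2}$, the derivative (13) is therefore at least $q_1q_2\Lambda e^{\Lambda\rho}$, for some $\Lambda=(2-o(1))L$. Integration gives
$$\Gamma_\rho\ge q_1q_2e^{\Lambda\rho}\ge e\Lambda\rho\,q_1q_2.$$
For larger $\rho$, monotonicity gives $\Gamma_\rho\ge q_1q_2e^{\Lambda/\sqrt L}\ge e\Lambda q_1q_2$. Since $q_1q_2\ge p\sqrt{Y_1Y_2}$, (14) follows.

(b) Apply Lemma 9 with $b_1=b_2=2p-1$, $n_1=n_2=1$ and $\rho=1/(2L)$. Then $Y_{12}=(1+o(1))p/(2L)$. By concavity and symmetry, the maximum in that lemma is $\Gamma_\rho(p,p)$. Here $t_i^2=(2+o(1))L$ and $\varphi(t_i)=(1+o(1))t_ip$. Integrating (13) gives $\Gamma_\rho(p,p)=(e+o(1))p^2$, which proves (b). □

## References

Ahmadian, S., Chatziafratis, V., Epasto, A., Lee, E., Mahdian, M., Makarychev, K. and Yaroslavtsev, G. (2019), Bisect and conquer: hierarchical clustering via Max-Uncut Bisection. arXiv:1912.06983.

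Austrin, P., Benabbas, S. and Georgiou, K. (2016), Better balance by being biased: a 0.8776-approximation for Max Bisection. *ACM Transactions on Algorithms* 13(1), Article 2.

Borell, C. (1985), Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 70, 1–13.

Brakensiek, J., Huang, N., Potechin, A. and Zwick, U. (2025), MAX BISECTION might be harder to approximate than MAX CUT. arXiv:2512.04951.

Feige, U. and Schechtman, G. (2002), On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures and Algorithms* 20, 403–440.

Ghoshal, S. and Lee, E. (2022), A characterization of approximability for biased CSPs. *54th STOC*.

Goemans, M.X. and Williamson, D.P. (1995), Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1115–1145.

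Halperin, E. and Zwick, U. (2002), A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems. *Random Structures and Algorithms* 20, 382–402.

Jäger, G. and Srivastav, A. (2005), Improved approximation algorithms for maximum graph partitioning problems. *Journal of Combinatorial Optimization* 10, 133–167.

Lewin, M., Livnat, D. and Zwick, U. (2002), Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *9th IPCO*, 67–82.

Raghavendra, P. and Tan, N. (2012), Approximating CSPs with global cardinality constraints using SDP hierarchies. *23rd SODA*, 373–387.

Wu, C., Du, D. and Xu, D. (2015), An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems. *Journal of Combinatorial Optimization* 29, 53–66.

Ye, Y. and Zhang, J. (2003), Approximation of Dense-$n/2$-Subgraph and the complement of Min-Bisection. *Journal of Global Optimization* 25, 55–73.
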